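# SPLINE PROJECTION DENSITY ESTIMATORS WITH VARIABLE KNOTS: THE SHARP LOCAL MESH RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the density estimator given by the $L_2$ projection onto splines of order $d\ge2$ with simple, unequally spaced knots. The $d$-th derivative of the density is assumed bounded and uniformly continuous. Pointwise bias and variance expansions are obtained with no restriction on the ratios of the spacings. The bias has the order of the $d$-th power of the local spacing whenever neighboring spacings differ by at most a fixed factor below an explicit algebraic number $\rho_d$. This can fail for the factor $\rho_d$ and for every larger one. For linear, quadratic and cubic splines, $\rho_d$ is about $1.722$, $1.277$ and $1.151$. Below the threshold, the leading bias is found explicitly for locally geometric knots.

AMS subject classification: 62G07, 41A15

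Key words and phrases: density estimation, spline projection kernel, local mesh ratio, Bernoulli polynomial, histospline.

## 1. Introduction

This paper determines how fast the knot spacing of a spline projection estimator may change if its bias at a point is to be governed by the spacing at that point. Let $K(x,y)$ be the kernel of the $L_2$ (Lebesgue) projection $P$ onto splines of order $d$, that is, of degree $d-1$. Given a sample $X_1,\dots,X_n$ from a density $f$, put

$$\hat f(x)=\frac1n\sum_{l=1}^nK(x,X_l),\qquad b_k(x)=E\hat f^{(k)}(x)-f^{(k)}(x),\quad 0\le k<d. \tag{1.1}$$

Huang and Studden (1990) treated $d=2,3,4$ with equal spacing $h$. They found the leading terms

$$-\frac{f^{(d)}(x)}{(d-k)!}B_{d-k}(w)h^{d-k}\qquad\text{and}\qquad\frac1nf(x)K(x,x) \tag{1.2}$$

of $b_k(x)$ and of $\operatorname{Var}\hat f(x)$. Here $B_j$ is the Bernoulli polynomial and $w$ is the relative position of $x$ in its cell. They also suggested letting the spacing vary with $x$.

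Two lines of work bear on this suggestion. The first concerns error expansions. Barrow and Smith (1978) and Agarwal and Studden (1980) used knots generated by a fixed positive density. For regression splines, Zhou, Shen and Wolfe (1998) and Zhou and Wolfe (2000) obtained the Bernoulli term when neighboring spacings are asymptotically equal and the knots are *quasi-uniform*, meaning that the largest spacing is a bounded multiple of the smallest. Cattaneo, Farrell and Feng (2020) removed the first condition and kept the second. The finite element expansions of Yang and Zhang (2026) also assume quasi-uniformity. For arbitrary knots, Shadrin (2001) bounded $P$ in the maximum norm, and Passenbrunner and Shadrin (2014) proved that $K$ decays exponentially at an unspecified rate. Their bound permits some grading of the knots but does not say how much.

The second line concerns the stability of spline operators. Exponential decay for splines vanishing at their knots is proved by an energy argument in de Boor (1976). Friedland and Micchelli (1978) used oscillation matrices to find the local mesh ratios for which interpolation at the knots is bounded. Theirs is the closest predecessor of our threshold, and the idea that geometric knots are the critical case comes from this literature. The polynomial governing geometric knots is studied by Feng and Kozak (1981). Grading conditions for the $L_2$ projection onto continuous finite elements appear in Crouzeix and Thomée (1987) and in Diening, Storn and Tscherpel (2021).

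Our main result is Theorem 3. Let $\rho_d$ be the smallest root greater than one of

$$\sum_{j=1}^{2d}(-1)^j\binom{2d-1}{j-1}\frac1{1+\rho^j}=0. \tag{1.3}$$

Suppose $f^{(d)}$ is bounded and uniformly continuous, and neighboring spacings differ by at most a factor $\rho<\rho_d$. Then the bias has an expansion on the scale of the local spacing, however large the ratio of the extreme spacings may be. For every $\rho\ge\rho_d$ this statement is false.

The proof rests on a comparison inequality between knot sequences. We obtain it by writing a Green function as a ratio of volumes of interlacing arrays and applying an inequality of Preston (1974). The connection between splines and such arrays is known; see Olshanski (2013). We treat only the Lebesgue projection, and not regression with a general design.

Section 2 lists the properties of the kernel that we need. Section 3 gives the bias, the variance and the threshold. Section 4 makes a comparison with the histospline, and Section 5 deals with knots whose spacing changes abruptly. All proofs are collected in the appendix.

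## 2. The projection kernel and its Green function

Fix $d\ge2$. Let $J$ be the real line, with knots $\xi_j\to\pm\infty$ as $j\to\pm\infty$, or a compact interval with finitely many knots, among them its end points. The knots are strictly increasing. Write

$$I_j=[\xi_j,\xi_{j+1}),\qquad h_j=\xi_{j+1}-\xi_j,\qquad \bar h=\sup_jh_j,$$

and assume $\bar h<\infty$. A last cell includes its right end point. The index $i$ refers to the cell containing $x$, and derivatives at $x$ are taken within that cell. The *local ratio* of the knots is the supremum of $h_j/h_l$ over $|j-l|=1$. Positive constants $c,C$ depend only on $d$, and on $\rho$ where $\rho$ occurs.

Let $S$ consist of the functions in $L_2(J)\cap C^{d-2}(J)$ that are polynomials of degree less than $d$ on each cell. Then $P$ is the projection onto $S$. Put

$$K_k(x,y)=\partial_x^kK(x,y),\qquad V_k(x)=\int K_k(x,y)^2dy,$$

so that $V_0(x)=K(x,x)$.

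Let $\mathcal H$ consist of the functions in the Sobolev space $H^d(\mathbb R)$ that vanish at the knots and outside $J$, with inner product $\int u^{(d)}v^{(d)}$. Its reproducing kernel $G(x,y)$ will be called the Green function.

**Property 1.** Suppose $g^{(d)}\in L_\infty(J)$. Then $Pg(x)=\int K(x,y)g(y)dy$ is well defined. The function

$$U(x)=(-1)^d\int G(x,y)g^{(d)}(y)dy \tag{2.1}$$

vanishes at the knots and satisfies $U^{(d)}=g-Pg$. Moreover,

$$(g-Pg)^{(k)}(x)=\int\Phi_k(x,y)g^{(d)}(y)dy, \tag{2.2}$$

where $\Phi_k(x,\cdot)$ is integrable and

$$|\Phi_k(x,y)|\le Ch_i^{-d-k}\sup_{z\in I_i}|G(z,y)|+Ch_i^{d-1-k}1_{I_i}(y). \tag{2.3}$$

We define

$$M=(I-P)\frac{x^d}{d!},\qquad W_k(x)=\int|\Phi_k(x,y)|dy.$$

Both depend on the knots alone. By (2.2), $M^{(k)}(x)=\int\Phi_k(x,y)dy$, and $W_k(x)$ is the largest value of $|(g-Pg)^{(k)}(x)|$ subject to $|g^{(d)}|\le1$.

**Property 2.** For all knots, $V_k(x)\le Ch_i^{-2k-1}$ and

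$$\int\Big(1+\frac{|y-x|}{\bar h}\Big)|\Phi_k(x,y)|dy\le CW_k(x),\qquad
\int\Big(1+\frac{|y-x|}{\bar h}\Big)^2K_k(x,y)^2dy\le CV_k(x).$$

**Property 3 (comparison).** Let $J$ be compact. Let $\xi^*$ be a second knot sequence with the same indices, with spacings $h_j^*$ and Green function $G^*$. Suppose $h_j^*/h_j$ equals one at some index and does not decrease as $j$ moves away from that index in either direction. If $\phi$ is the piecewise linear map taking $\xi_j$ to $\xi_j^*$, then

$$|G(x,y)|\le|G^*(\phi(x),\phi(y))|\qquad\text{for all }x,y\in J.$$

This reduces graded knots to geometric ones. For those we need a known fact (see Feng and Kozak, 1981), whose short proof we include.

**Property 4.** For $q>1$ the function

$$R_q(\lambda)=\sum_{l=0}^{2d-1}(-1)^l\binom{2d-1}{l}\frac1{\lambda+q^l}$$

has exactly $2d-2$ zeros. They are positive and simple, they are permuted by $\lambda\mapsto q^{2d-1}/\lambda$, and none equals $q^{d-1/2}$.

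Let $\lambda(q)$ be the smallest zero above $q^{d-1/2}$, and put

$$\theta(q)=q^{2d}/\lambda(q).$$

Our condition on the knots limits only their growth away from $x$:

$$h_{j+1}\le\rho h_j\quad(j\ge i),\qquad h_{j-1}\le\rho h_j\quad(j\le i). \tag{2.4}$$

It holds at every $x$ if the local ratio is at most $\rho$.

**Property 5.** Let $\rho>1$ and $\theta=\theta(\rho)$.

(a) Under (2.4), $|G(x,y)|\le Ch_i^{2d-1}(\theta/\rho)^{|j-i|}$ for $x\in I_i$ and $y\in I_j$.

(b) There is $L=L(d,\rho)\ge d$ with the following property. If $h_j=\rho^j$ for $-L\le j<m$ and $h_m\ge h_{m-1}$, then for some $x\in I_0$,

$$\sup_{y\in I_j}|G(x,y)|\ge c(\theta/\rho)^j,\qquad 1\le j\le m.$$

The position of $x$ in $I_0$ depends only on $d$ and $\rho$.

**Property 6.** The function $\theta$ is continuous and strictly increasing. It equals one at $\rho_d$, the smallest root of (1.3) greater than one. As $d\to\infty$,

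$$\log\rho_d\sim\frac{\pi^2}{4d^2}.$$

For $d=2$, equation (1.3) reduces to $\rho^4-\rho^3-\rho^2-\rho+1=0$. Numerically,

$$\rho_2\simeq1.722,\qquad\rho_3\simeq1.277,\qquad\rho_4\simeq1.151.$$

## 3. Asymptotics

Let $\mathcal F$ be the class of densities on $J$ whose $d$-th derivative is bounded and uniformly continuous. Write $\omega(g,\delta)$ for the modulus of continuity of $g$. The first two theorems put no condition on the ratios of the spacings.

**Theorem 1.** For $f\in\mathcal F$, $x\in J$ and $0\le k<d$, we have $|M^{(k)}(x)|\le W_k(x)$ and

$$|b_k(x)+f^{(d)}(x)M^{(k)}(x)|\le CW_k(x)\,\omega(f^{(d)},\bar h). \tag{3.1}$$

Now fix $J$ and $x$, and take a sequence of knot sets with $\bar h\to0$. Then $b_k(x)=O(h_i^{d-k})$ for every $f\in\mathcal F$ if and only if $W_k(x)=O(h_i^{d-k})$. In that case

$$b_k(x)=-f^{(d)}(x)M^{(k)}(x)+o(h_i^{d-k}),\qquad M^{(k)}(x)=O(h_i^{d-k}). \tag{3.2}$$

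**Theorem 2.** If the density $f$ is bounded and uniformly continuous, then for $x\in J$ and $0\le k<d$,

$$\Big|\operatorname{Var}\hat f^{(k)}(x)-\frac1nf(x)V_k(x)\Big|\le\frac CnV_k(x)\big\{\omega(f,\bar h)+\bar h\|f\|_\infty^2\big\}.$$

The next theorem says exactly which bounds on the local ratio guarantee (3.2).

**Theorem 3.** Let $\rho>1$ and $\theta=\theta(\rho)$.

(a) Suppose $\rho<\rho_d$, so that $\theta<1$, and suppose (2.4) holds. Then for $0\le k<d$ and $f\in\mathcal F$ we have $W_k(x)\le Ch_i^{d-k}$ and

$$|b_k(x)+f^{(d)}(x)M^{(k)}(x)|\le Ch_i^{d-k}\sum_{m=0}^\infty\theta^m\omega(f^{(d)},\rho^mh_i). \tag{3.3}$$

In particular (3.2) holds as $h_i\to0$, uniformly over such knots and points, whether or not $\bar h\to0$.

(b) Suppose $\rho=\rho_d$ and $J=\mathbb R$, and fix $x$. There are a sequence of knot sets, with local ratio at most $\rho$ and $\bar h\to0$, and a density $f\in\mathcal F$ for which $b_0(x)/h_i^d$ is unbounded.

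(c) Suppose $\rho>\rho_d$ and $J=\mathbb R$, and fix $x$. There is a sequence of knot sets, with local ratio at most $\rho$, $\bar h\to0$ and $\bar h/h_i\to\infty$, along which

$$|b_0(x)|\asymp h_i^d\,(\bar h/h_i)^\kappa,\qquad\kappa=\frac{\log\theta}{\log\rho}>0,$$

for every $f\in\mathcal F$ with $f^{(d)}(x)\ne0$.

Part (c) shows that further smoothness of $f$ does not raise the threshold. Below the threshold, the leading term is determined by the nearby knots. For $q>1$ and $t=1+(q-1)w$ define

$$B_d(w;q)=\frac1{(q-1)^d}\left[t^d-\frac{\sum_{j\ge0}q^{-j}(t-q^{-j})^{d-1}}{2\sum_{j\ge0}q^{-j}(1-q^{-j})^{2d-1}}\right],$$

and put $B_d(w;1)=B_d(w)$.

**Theorem 4.** Take a sequence of knot sets with local ratio at most $\rho<\rho_d$, and points $x=\xi_i+wh_i\in I_i$ with $h_i\to0$. Suppose that for each fixed integer $j$ the cell $I_{i+j}$ eventually exists and $h_{i+j}/h_i\to q^j$, where $q\ge1$. Then for $f\in\mathcal F$ and $0\le k<d$,

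$$b_k(x)=-\frac{f^{(d)}(x)}{d!}\,\partial_w^kB_d(w;q)\,h_i^{d-k}+o(h_i^{d-k}).$$

The case $q<1$ follows by reflection. For $q=1$ we recover the bias in (1.2), for all orders and without quasi-uniformity. With equal spacing, (3.1) gives the remainder $O(h^{d-k}\omega(f^{(d)},h))$. This is the remainder $O(h^{d-k+1})$ of Huang and Studden when $f^{(d)}$ is Lipschitz, a condition that their proof uses.

## 4. Comparison with the histospline

Let $J=\mathbb R$. The quadratic histospline $\hat f_H$ of Boneva, Kendall and Stefanov (1971) minimizes $\int(g')^2$ among the $g\in H^1(\mathbb R)$ whose integral over each cell is the observed relative frequency. For equal spacing, Huang and Studden found that the quadratic projection estimator has the same leading bias as the histospline, and their plot shows a smaller variance. On graded knots the two biases can differ in order.

**Theorem 5.** Suppose $\inf_jh_j>0$ and (2.4) holds with $1<\rho<\rho_2$. If $f'\in L_2$ and $f'''$ is bounded, then

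$$|E\hat f_H(x)-f(x)|\le Ch_i^3\|f'''\|_\infty.$$

The quadratic projection estimator has the smaller threshold $\rho_3$. Take $\rho_3<\rho<\rho_2$ and the knot sets constructed for Theorem 3(c) with $d=3$, each of which has $\inf h_j>0$. If $f\in\mathcal F$, $f'\in L_2$ and $f'''(x)\ne0$, then the ratio of the histospline bias to the projection bias at $x$ tends to zero.

## 5. Irregular knots

Theorem 3 is sharp among bounds on the local ratio. A particular knot sequence may exceed $\rho_d$ without harm if its growth is not sustained. The following consequence of the kernel bound of Passenbrunner and Shadrin (2014) covers this situation.

**Theorem 6.** Let $A\ge1$ and $a\ge0$. If

$$h_j\le A(1+|j-i|)^ah_i\quad\text{for all }j, \tag{5.1}$$

then $W_k(x)\le C(d,a)A^dh_i^{d-k}$. For any knots on a compact $J$, condition (5.1) holds with $a=2$ for all $x$ outside a set of length at most $3|J|/A$.

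The case $a=0$ includes all quasi-uniform knots. By Theorem 1, the last assertion shows that on a compact interval (3.2) holds in Lebesgue measure for every sequence of knot sets with $\bar h\to0$.

## Appendix

If $u\in H^d(\Delta)$ has $d$ zeros in a closed interval $\Delta$, Rolle's theorem gives

$$\sup_\Delta|u^{(l)}|\le|\Delta|^{d-l-1/2}\|u^{(d)}\|_{L_2(\Delta)},\qquad 0\le l<d. \tag{A.1}$$

Hence $\mathcal H$ is a Hilbert space whose norm is equivalent to that of $H^d$, and its compactly supported members are dense. Also $G(y,y)\le|\Delta|^{2d-1}$ whenever $\Delta$ contains $y$ and $d$ points that are knots or lie outside $J$. We use this together with $|G(x,y)|^2\le G(x,x)G(y,y)$.

A function $e\in L_2(J)$ is orthogonal to all $u^{(d)}$, $u\in\mathcal H$, exactly when the distribution $e^{(d)}$ consists, in the interior of $J$, of point masses at the knots. That is, $e\in S$. So $u\mapsto u^{(d)}$ is an isometry of $\mathcal H$ onto $S^\perp$. In the same way, $G(x,\cdot)$ is a $C^{2d-2}$ spline of degree at most $2d-1$ on $J$, with knots $\xi_j$ and $x$.

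When $J=\mathbb R$, let $G_r$ and $P_r$ belong to the truncated interval $[\xi_{-r},\xi_r]$. The corresponding subspaces of $\mathcal H$ increase and have dense union. Therefore $G_r(x,\cdot)\to G(x,\cdot)$ in $\mathcal H$, hence uniformly, and $P_r\to P$ strongly.

The first lemma combines the energy argument for decay (compare de Boor, 1976) with a standard Caccioppoli estimate. We also use its mirror image.

**Lemma 1.** Let $v\in\mathcal H$ be orthogonal to every $u\in\mathcal H$ that vanishes on $(-\infty,t]$. Suppose the cells meeting $(t,\infty)$ have length at most $\delta$. Put $\ell=d\delta$, $\Delta_r=[t+r\ell,t+(r+1)\ell]$ and $a_r=\|v^{(d)}\|_{L_2(\Delta_r)}$. Then for $r\ge r'\ge0$,

$$a_r\le Ce^{-c(r-r')}a_{r'},\qquad\int_{\Delta_r}|v|\le\ell^{d+1/2}a_r,\qquad\ell^{d+1/2}a_1\le C\int_t^\infty|v|.$$

**Proof:** Scale so that $\ell=1$. Each $\Delta_r$ contains $d$ zeros of $v$, so (A.1) applies and gives the second inequality.

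Let $\chi$ rise smoothly from 0 to 1 within $\Delta_r$. Orthogonality to $\chi v$ and (A.1) give

$$\sum_{j>r}a_j^2=-\int_{\Delta_r}v^{(d)}(\chi v)^{(d)}\le Ca_r^2.$$

So the tails $T_r=\sum_{j\ge r}a_j^2$ satisfy $T_{r+1}\le\frac C{C+1}T_r$ and $T_r\le(C+1)a_r^2$. This proves the first inequality.

Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to one on $\Delta_1$ and supported in $\Delta_0\cup\Delta_1\cup\Delta_2$. Put $A_l=\|\zeta^{l+1}v^{(l)}\|_2$. Orthogonality to $\zeta^{2d+2}v$ gives $A_d\le C\sum_{l<d}A_l$. One integration by parts gives

$$A_l^2\le A_{l-1}(A_{l+1}+CA_l),\qquad1\le l<d.$$

By induction, $A_l\le\epsilon A_{l+1}+C_\epsilon A_0$ for every $\epsilon>0$. Hence $A_l\le CA_0$ for all $l\le d$. Next,

$$\sup|\zeta^2v|\le\int|(\zeta^2v)'|\le C(A_0+A_1)\le CA_0,$$

so $A_0^2\le CA_0\int_t^\infty|v|$. Since $a_1\le A_d$, the third inequality follows. ∎

**Proof of Property 1:** Let $p$ be the polynomial of degree less than $d$ on $I_i$, extended by zero, for which $\int ps=s^{(k)}(x)$ for all polynomials $s$ of degree less than $d$. By scaling, $|p|\le Ch_i^{-k-1}$. We have $K_k(x,\cdot)=Pp$, so

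$$p-K_k(x,\cdot)=v^{(d)}\quad\text{for some }v\in\mathcal H. \tag{A.2}$$

For $u\in\mathcal H$ we have $\int v^{(d)}u^{(d)}=\int pu^{(d)}$. Thus Lemma 1 applies to $v$ on either side of $I_i$. It also applies to $G(x,\cdot)$ on either side of $x$. The resulting exponential decay shows that $Pg$ is a well-defined spline for $g$ of polynomial growth, and it justifies the integrations by parts below.

From (A.2),

$$(g-Pg)^{(k)}(x)=\Big[g^{(k)}(x)-\int pg\Big]+(-1)^d\int vg^{(d)}.$$

By Taylor's formula the bracket equals $\int_{I_i}\psi g^{(d)}$, with $|\psi|\le Ch_i^{d-1-k}$. This gives (2.2), with $\Phi_k=\psi1_{I_i}+(-1)^dv$.

The reproducing property gives $v(y)=\int p(z)\partial_z^dG(z,y)dz$. If $y\notin I_i$, then $G(\cdot,y)$ is a polynomial on $I_i$, and Markov's inequality gives (2.3). If $y\in I_i$, use instead

$$|v(y)|\le\|p\|_2G(y,y)^{1/2}\le C\{h_i^{-d-k}G(y,y)+h_i^{d-1-k}\}.$$

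For (2.1), first let $g$ have compact support, and take $U\in\mathcal H$ with $U^{(d)}=g-Pg$. Then

$$U(x)=\int\partial_y^dG(x,y)\,g(y)dy=(-1)^d\int G(x,y)g^{(d)}(y)dy.$$

In general apply this to $g(y)\chi(y/r)$, where $\chi$ is a smooth cutoff equal to one near zero. These functions have uniformly bounded $d$-th derivatives. As $r\to\infty$, the corresponding $U$ and $g-Pg$ converge locally uniformly. ∎

**Proof of Property 2:** First, $V_k(x)=\|Pp\|_2^2\le Ch_i^{-2k-1}$. Apply Lemma 1 to the function $v$ in (A.2), with $t=\xi_{i+1}$ and $\delta=\bar h$. To the right of $t$ we have $|v|=|\Phi_k|$ and $|v^{(d)}|=|K_k|$. Hence

$$\int_{\Delta_r}K_k^2\le Ce^{-cr}V_k(x),\qquad\int_{\Delta_r}|\Phi_k|\le Ce^{-cr}W_k(x),\qquad r\ge0,$$

the second bound being trivial for $r=0$. The same holds to the left of $I_i$, and the weights are bounded on $I_i$. Now sum over $r$. ∎

**Proof of Property 3:** For increasing tuples, write $w\prec z$ if $z$ has one more entry than $w$ and $z_1\le w_1\le z_2\le w_2\le\cdots$. For increasing $m$-tuples $X,Y$ in $J$, let $\Omega(X,Y)$ be the polytope of arrays $(z^1,\dots,z^{2d-1})$ with entries in $J$ and

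$$X\prec z^1\prec\cdots\prec z^d\succ\cdots\succ z^{2d-1}\succ Y.$$

Here let $\xi$ denote the tuple of interior knots. We first show that, for $x$ and $y$ interior to $I_i$ and $I_j$,

$$G(x,y)=(-1)^{i+j}\,\frac{\operatorname{vol}\Omega(\xi\cup x,\ \xi\cup y)}{\operatorname{vol}\Omega(\xi,\xi)}. \tag{A.3}$$

Let $G^0$ be the Green function of $J$ without interior knots. Then $G^0(x,y)$ is the inner product of $(z-x)_+^{d-1}/(d-1)!$ and $(z-y)_+^{d-1}/(d-1)!$ after their projections on the polynomials of degree less than $d$ have been removed.

Let $\Psi_r(X,z)$ be the determinant of the $m+r$ functions

$$1,\ z,\ \dots,\ \frac{z^{r-1}}{(r-1)!},\ \frac{(z-x_1)_+^{r-1}}{(r-1)!},\ \dots,\ \frac{(z-x_m)_+^{r-1}}{(r-1)!}$$

evaluated at $z_1<\dots<z_{m+r}$. The Schur complement formula and the integral form of the Cauchy–Binet formula give

$$\det G^0(X,Y)=c_J\int_{z_1<\dots<z_{m+d}}\Psi_d(X,z)\Psi_d(Y,z)dz,$$

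where $c_J>0$ does not depend on $m$. Subtracting consecutive rows shows that $\Psi_1(X,z)=1\{X\prec z\}$ almost everywhere, and that

$$\Psi_{r+1}(X,z)=\int_{w\prec z}\Psi_r(X,w)dw.$$

Thus $\det G^0(X,Y)=c_J\operatorname{vol}\Omega(X,Y)$. Imposing zeros at $\xi$ on a reproducing kernel space gives

$$G(x,y)=\frac{\det G^0((\xi,x),(\xi,y))}{\det G^0(\xi,\xi)}.$$

Sorting the two tuples in the numerator yields (A.3).

Now fix a knot $t$, and stretch everything to its right by a factor $\tau$, including $x$ and $y$ if they lie there. Applied to each entry, this map carries each polytope onto its new version. The Jacobian is $\tau^N$, where $N$ counts the entries of the array that exceed $t$. Therefore

$$\tau\frac{d}{d\tau}\log|G|=E'N-EN, \tag{A.4}$$

where $E'$ and $E$ refer to the uniform distributions on the stretched polytopes in the numerator and denominator of (A.3).

We claim that $E'N\ge EN$. We use the following theorem of Preston (1974); see also Karlin and Rinott (1980). If probability densities $p_1,p_2$ on a Euclidean space satisfy

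$$p_1(z)p_2(z')\le p_1(z\wedge z')p_2(z\vee z')\quad\text{for all }z,z',$$

then every bounded, measurable, coordinatewise nondecreasing function has at least as large a mean under $p_2$ as under $p_1$.

In the numerator array, condition on the first entry of every row and delete those entries. What remains is uniform on a polytope $\Omega''$ of arrays of the same shape as those in $\Omega(\xi,\xi)$. It is described by the same interlacing inequalities, with two changes:

- The boundary rows are $\xi\cup x$ and $\xi\cup y$ with their first entries deleted. These are entrywise at least $\xi$.
- The deleted entries impose some additional constant lower bounds.

Entrywise minima and maxima preserve interlacing. So $z\in\Omega(\xi,\xi)$ and $z'\in\Omega''$ imply $z\wedge z'\in\Omega(\xi,\xi)$ and $z\vee z'\in\Omega''$. By Preston's theorem the mean of $N$ on $\Omega''$ is at least $EN$. Restoring the deleted entries cannot lower the count, which proves the claim.

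By (A.4), stretching to the right of a knot does not decrease $|G|$. By reflection, neither does stretching to the left. Up to a translation, $\phi$ is a composition of finitely many such stretches. ∎

**Proof of Property 4:** The sequence $q^jR_q(q^j)$, $j\in\mathbb Z$, is the $(2d-1)$-th backward difference of $1/(1+q^{-j})$. The first difference is positive and tends to zero at both ends. Each further difference therefore adds at least one sign change. So $R_q$ has at least $2d-2$ positive zeros.

The coefficients in $R_q$ sum to zero, so its numerator has degree at most $2d-2$. Hence there are no other zeros, and all are simple. Direct substitution gives

$$R_q(q^{2d-1}/\lambda)=\lambda^2q^{1-2d}R_q(\lambda).$$

This involution acts on an even number of zeros and has at most one fixed point. It therefore has none. ∎

We next describe the splines that vanish at geometric knots. Let $\mathcal N_q$ be the space of $C^{2d-2}$ splines of degree at most $2d-1$ on $(0,\infty)$ with knots and zeros at all $q^j$, $j\in\mathbb Z$. A polynomial piece vanishing at both ends of one cell extends uniquely to such a spline, so the dimension is $2d-2$.

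For a zero $\lambda$ of $R_q$ put

$$p_\lambda(t)=\sum_{l=0}^{2d-1}(-1)^l\binom{2d-1}l\frac{t^l}{\lambda+q^l}.$$

Then $\lambda p_\lambda(t)+p_\lambda(qt)=(1-t)^{2d-1}$ and $p_\lambda(1)=p_\lambda(q)=0$. So $p_\lambda$ extends from $[1,q]$ to a member $s_\lambda$ of $\mathcal N_q$ with $s_\lambda(qt)=-\lambda s_\lambda(t)$. These splines have distinct eigenvalues and form a basis. By equivalence of norms, for $s=\sum c_\lambda s_\lambda$,

$$\max_{[q^j,q^{j+1}]}|s|\asymp\sum_\lambda|c_\lambda|\lambda^j,\qquad j\in\mathbb Z, \tag{A.5}$$

with constants depending only on $d$ and $q$.

For given $\rho>1$ write $\theta=\theta(\rho)$ and $\nu=\rho^{d-1/2}/\lambda(\rho)$. Then $\nu<1$ and $\theta=\rho^{d+1/2}\nu$.

**Lemma 2.** Suppose $h_j=\rho^j$ for $0\le j<m$, where $m\ge1$, and $h_j\le\rho^{|j|}$ for $j<0$. The remaining cells, if any, are arbitrary. Let $z\in I_l$ with $-d\le l\le0$, and let $u=G(z,\cdot)$. Then

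$$\sup_{I_j}|u|\le C(\theta/\rho)^j\quad(-d\le j<m),\qquad\int_{\xi_m}^\infty(u^{(d)})^2\le C\nu^{2m}.$$

**Proof:** By (A.1), $G(y,y)\le C$ on the cells with $-d\le j\le\min(1,m-1)$. This proves the first bound on those cells, and both bounds if $m=1$.

Let $m\ge2$. After an affine change of variable, $\xi_j=\rho^j$ for $0\le j\le m$. On $[\xi_1,\xi_m]$ the function $u$ agrees with a member of $\mathcal N_\rho$. For $s\in\mathcal N_\rho$ define

$$|s|_j=\rho^{j(1/2-d)}\max_{[\rho^j,\rho^{j+1}]}|s|,\qquad Q_j(s)=\sum_{r=0}^{d-2}(-1)^rs^{(d+r)}(\rho^j)s^{(d-1-r)}(\rho^j).$$

By scaling, the quadratic form $Q_j$ is bounded in the norm $|\cdot|_j$, uniformly in $j$. Integration by parts gives

$$Q_{j+1}(s)-Q_j(s)=\int_{\rho^j}^{\rho^{j+1}}(s^{(d)})^2.$$

Split $s=s^++s^-$ according as $\lambda>\rho^{d-1/2}$ or $\lambda<\rho^{d-1/2}$. By (A.5), $|s^+|_j\to0$ as $j\to-\infty$. Hence

$$Q_j(s^+)=\int_0^{\rho^j}\big((s^+)^{(d)}\big)^2\ge c|s^+|_j^2.$$

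Indeed, the integral vanishes only for $s^+=0$, the space is finite dimensional, and scaling makes $c$ independent of $j$.

Now let $s$ be the spline that agrees with $u$, and let $1\le j<m$. If $\chi$ rises smoothly from 0 to 1 inside $I_j$, then $\int u^{(d)}(\chi u)^{(d)}=(\chi u)(z)=0$. Therefore

$$\int_{\xi_j}^\infty(u^{(d)})^2=\int_{I_j}u^{(d)}\big((1-\chi)u\big)^{(d)}=-Q_j(s). \tag{A.6}$$

It follows that

$$0\ge Q_j(s)\ge c|s^+|_j^2-C|s^+|_j|s^-|_j-C|s^-|_j^2,$$

and so $|s^+|_j\le C|s^-|_j$. By Property 4, the zeros occurring in $s^-$ satisfy $\lambda\rho^{1/2-d}\le\nu$. Thus (A.5) gives

$$|s|_j\le C|s^-|_j\le C\nu^{j-1}|s|_1\le C\nu^j.$$

Since $\rho^{d-1/2}\nu=\theta/\rho$, this is the first bound. The second follows from (A.6) with $j=m-1$. ∎

**Proof of Property 5:** (a) By truncation we may take $J$ compact. Scale so that $h_i=1$, and put $h_j^*=\rho^{|j-i|}$. Condition (2.4) is exactly the hypothesis of Property 3 for these spacings. Apply Lemma 2 and its mirror image to $G^*$.

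(b) After an affine change of variable, $\xi_j=\rho^j$ for $-L\le j\le m$. Let $\lambda=\lambda(\rho)$. Choose $x\in(1,\rho)$ and a multiple $s$ of $s_\lambda$ with $s(x)=1$.

Fix $1\le j\le m$. Let $\chi$ rise smoothly from 0 to 1 inside $I_{-L}$ and return to 0 inside $I'=[\xi_j,\xi_j+h_{j-1})\subset I_j$, each transition being a rescaled copy of a fixed one. Then $u=\chi s$ belongs to $\mathcal H$. Since $G(x,\cdot)$ vanishes at the knots, the point masses in $u^{(2d)}$ contribute nothing, and

$$1=u(x)=(-1)^d\int_{I_{-L}\cup I'}G(x,y)u^{(2d)}(y)dy.$$

On $I_{-L}$ we have $|u^{(2d)}|\le C\lambda^{-L}\rho^{2dL}$. If $L\ge d$, then (A.1) gives $|G(x,y)|\le C\rho^{-L(d-1/2)}$ there. This cell therefore contributes at most $C\nu^L$, which is less than $1/2$ for a suitable $L$.

On $I'$ we have $|u^{(2d)}|\le C\theta^{-j}$. Hence $\int_{I'}|G(x,y)|dy\ge c\theta^j$. Since $|I'|\le C\rho^j$, the result follows. ∎

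**Proof of Property 6:** The zeros of $R_q$ are simple and avoid $q^{d-1/2}$, so $\theta$ is continuous.

Let $1<q<\rho$. The spacings $h_j=q^j$, $-L\le j\le m$, satisfy (2.4) at $i=0$. The two parts of Property 5 give

$$c(\theta(q)/q)^m\le C(\theta(\rho)/\rho)^m$$

for all $m$, with constants independent of $m$. So $\theta(q)/q$ is nondecreasing, and $\theta$ increases strictly to infinity.

Put $\eta=\log q$. As $\eta\to0$, the function $\eta^{1-2d}e^yR_q(e^y)$ converges, locally uniformly in $y$, to the $(2d-1)$-th derivative of $1/(1+e^{-y})$. This derivative is nonzero at $y=0$, because the odd Taylor coefficients of $\tanh$ are nonzero. So $\lambda(q)$ stays away from one, and $\theta(q)<1$ for $q$ near one.

Thus $\theta=1$ at exactly one point. At that point $q^{2d}$ is a zero of $R_q$. For smaller $q$ it is not, since $q^{d-1/2}<q^{2d}<\lambda(q)$. Substituting $j=2d-l$ shows that $R_q(q^{2d})=0$ is equation (1.3).

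Finally, use $1/(1+e^y)=\frac12-\sum_{m\text{ odd}}(y+\mathrm i\pi m)^{-1}$, summed symmetrically over odd integers. Equation (1.3) for $\rho=e^\eta$ becomes

$$\sum_{m\text{ odd}}\ \prod_{j=1}^{2d}\Big(m-\frac{\mathrm ij\eta}\pi\Big)^{-1}=0.$$

Put $\eta=t/d^2$. Uniformly for bounded $t\ge0$, the terms $m=\pm1$ have sum tending to $2\cos(2t/\pi)$. The other terms total at most $\sum_{|m|\ge3}|m|^{-2d}\to0$. So the first positive zero tends to $t=\pi^2/4$. ∎

**Proof of Theorem 1:** Since $E\hat f^{(k)}=(Pf)^{(k)}$, Property 1 gives

$$b_k(x)+f^{(d)}(x)M^{(k)}(x)=-\int\Phi_k(x,y)\{f^{(d)}(y)-f^{(d)}(x)\}dy. \tag{A.7}$$

The difference in braces is at most $(1+|y-x|/\bar h)\,\omega(f^{(d)},\bar h)$ in absolute value. Property 2 now gives (3.1). If $W_k(x)=O(h_i^{d-k})$, then (3.2) follows.

Conversely, suppose $W_k(x)/h_i^{d-k}$ is unbounded. Let $\mathcal X$ be the Banach space of $C^d$ functions on $J$ that vanish outside $[x-1,x+1]$. For each knot set choose a continuous $\psi$ with $|\psi|\le1$ and $\int\Phi_k\psi\ge W_k(x)/2$. Integrate $\psi$ $d$ times from $x$, and multiply by a fixed cutoff that equals one on $[x-\frac12,x+\frac12]$. The result $g\in\mathcal X$ has norm at most $C$, and by Property 2

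$$\int\Phi_kg^{(d)}\ge(\tfrac12-C\bar h)W_k(x).$$

By the uniform boundedness principle, $(g-Pg)^{(k)}(x)/h_i^{d-k}$ is unbounded for some single $g\in\mathcal X$.

Let $f_0$ be a normal density restricted to $J$ and renormalized. For large $A$, the function $g+Af_0$ is a positive multiple of a density in $\mathcal F$. Either that density or $f_0$ has unbounded $b_k(x)/h_i^{d-k}$. ∎

**Proof of Theorem 2:** We have

$$n\operatorname{Var}\hat f^{(k)}(x)-f(x)V_k(x)=\int K_k^2\{f(y)-f(x)\}dy-\Big(\int K_kf\,dy\Big)^2.$$

By Property 2 the first term is at most $CV_k(x)\omega(f,\bar h)$ in absolute value. By Property 2 and the Cauchy–Schwarz inequality, the square is at most

$$C\|f\|_\infty^2V_k(x)\int\Big(1+\frac{|y-x|}{\bar h}\Big)^{-2}dy\le C\|f\|_\infty^2V_k(x)\bar h.\qquad∎$$

**Proof of Theorem 3:** (a) Put $m=|j-i|$. Under (2.4) we have $h_j\le\rho^mh_i$, and $|y-x|\le C\rho^mh_i$ for $y\in I_j$. By (2.3) and Property 5(a),

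$$\int_{I_j}|\Phi_k(x,y)|dy\le Ch_i^{d-k}\theta^m.$$

Summing over $j$ bounds $W_k(x)$, and inserting the estimate in (A.7) gives (3.3). The series in (3.3) tends to zero with $h_i$ by dominated convergence.

For (b) and (c), let $L$ be as in Property 5(b). For $m\ge2$ and $\tau\ge1$ consider the spacings

$$h_j=\begin{cases}\rho^{-L},&j<-L,\\ \rho^j,&-L\le j<m,\\ \tau\rho^{m-1},&j=m,\\ \rho^{m-1},&j>m.\end{cases}$$

Their local ratio is at most $\rho$ when $\tau\le\rho$. Let $x_0\in I_0$ be the point supplied by Property 5(b). Since $G(x_0,\cdot)$ is a polynomial on each $I_j$ with $j\ge1$,

$$\int_{I_j}|G(x_0,y)|dy\ge c\theta^j\quad(1\le j<m),\qquad\int_{I_m}|G(x_0,y)|dy\ge c\tau\theta^m. \tag{A.8}$$

The function $U$ in (2.1) vanishes at $\xi_{2-d},\dots,\xi_1$. So (A.1) gives

$$\Big|\int G(x_0,y)g^{(d)}(y)dy\Big|\le C\sup_{[\xi_{2-d},\,\xi_1)}|g-Pg|. \tag{A.9}$$

(b) Here $\theta=1$. Take $\tau=1$ and $g^{(d)}=\operatorname{sign}G(x_0,\cdot)$. By (A.8) and (A.9), some $x'\in[\xi_{2-d},\xi_1)$ has $W_0(x')\ge cm$. Its cell has length comparable to one.

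Rescale and translate the knots so that $\bar h=1/m$ and $x'$ becomes the given point $x$. The quotient $W_0/h_i^d$ is unchanged by this operation, so it tends to infinity with $m$. Theorem 1 supplies the density.

(c) Here $\theta>1$. Let $z\in[\xi_{2-d},\xi_1)$. We bound $\int|G(z,y)|dy$ over three ranges.

- To the left of $z$, Lemma 1 with $\delta=1$ gives the bound $C$.
- Between $z$ and $\xi_m$, Lemma 2 gives $C\theta^m$.
- To the right of $\xi_{m+1}$, Lemma 1 with $\delta=\rho^{m-1}$ and Lemma 2 give $C\rho^{m(d+1/2)}\nu^m=C\theta^m$.

Thus

$$\int_{\mathbb R\setminus I_m}|G(z,y)|dy\le C\theta^m, \tag{A.10}$$

with $C$ independent of $\tau$ and $m$.

If $\tau\le\rho$, we may start the third range at $\xi_m$, with $\delta=\rho^m$. Then (A.10) holds for the integral over all of $\mathbb R$. The supremum over a cell of a polynomial of degree less than $2d$ is controlled by its values at $2d$ fixed points. Hence (2.3) gives

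$$W_0(z)\le C\theta^m,\qquad1\le\tau\le\rho. \tag{A.11}$$

Put $T(\tau)=\int G(x_0,y)dy$. By (A.3) and truncation, $G(x_0,\cdot)$ does not change sign on $I_m$. So (A.8) and (A.10) give a number $\tau_0\ge\rho$, independent of $m$, with $|T(\tau_0)|\ge\theta^m$. We transfer this bound to some $\tau\le\rho$.

For $r>r'>m$, formula (A.3) gives

$$\int_{\xi_{-r'}}^{\xi_{r'}}G_r(x_0,y)dy=\frac{A(\tau)}{Z(\tau)},$$

where $Z$ is the volume in the denominator. Stretching $I_m$ multiplies volume elements by one factor $\tau$ for each variable lying in that cell. By interlacing, each of the $2d-1$ rows has at most $d$ entries in the interior of $I_m$. So $A$ is a polynomial of degree at most $2d^2$, and $Z$ is a polynomial with nonnegative coefficients.

Fix $2d^2+1$ distinct points $\tau_l\in[1,\rho]$, $l\ge1$. Lagrange interpolation gives $|A(\tau_0)|\le C\max_{l\ge1}|A(\tau_l)|$, while $Z(\tau_0)\ge Z(\tau_l)$. Letting $r\to\infty$ and then $r'\to\infty$, we get

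$$\theta^m\le|T(\tau_0)|\le C\max_{l\ge1}|T(\tau_l)|.$$

Take $\tau$ to be a maximizing $\tau_l$. By (A.9) with $g(y)=y^d/d!$ and by (A.11), some $x'\in[\xi_{2-d},\xi_1)$ satisfies

$$c\theta^m\le|M(x')|\le W_0(x')\le C\theta^m.$$

Rescale and translate as in (b). Then (3.1) gives $b_0(x)=-M(x)\{f^{(d)}(x)+o(1)\}$. Here $|M(x)|\asymp h_i^d\theta^m$ and $\bar h/h_i\asymp\rho^m$, which proves (c). ∎

**Proof of Theorem 4:** By Theorem 3(a) it suffices to find the limit of $h_i^{-d}M(\xi_i+wh_i)$ as a polynomial in $w$. Let $U$ be given by (2.1) with $g^{(d)}=1$. Then $U^{(d)}=M$, and Property 5(a) gives $|U|\le Ch_j^{2d}$ on every $I_j$.

Suppose $q>1$, and change variables so that $I_i=[1,q)$. Then $\xi_{i+j}\to q^j$. Every subsequence has a further subsequence along which all polynomial pieces of $U$ converge. The limit $U_\infty$ is $C^{2d-2}$ on $(0,\infty)$ and vanishes at each $q^j$. It has $2d$-th derivative one between these points, and $|U_\infty(t)|\le C_qt^{2d}$.

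The function

$$U_q(t)=\frac1{(2d)!}\left[t^{2d}-\frac{\sum_{j\in\mathbb Z}q^j(t-q^j)_+^{2d-1}}{\sum_{j\ge0}q^{-j}(1-q^{-j})^{2d-1}}\right]$$

has the same properties, because $U_q(1)=0$ and $U_q(qt)=q^{2d}U_q(t)$. So $U_\infty-U_q\in\mathcal N_q$, and by (A.5) its coefficients satisfy $|c_\lambda|\lambda^j\le C_qq^{2dj}$ for all $j\in\mathbb Z$. Since $q<\rho_d$, no $\lambda$ equals $q^{2d}$. Thus all $c_\lambda$ vanish and $U_\infty=U_q$. Differentiating $d$ times on $[1,q]$ and dividing by $(q-1)^d$ gives $B_d(w;q)/d!$.

If $q=1$, take $I_i=[0,1)$ and use the periodic function

$$U_1(t)=\frac{B_{2d}(t-[t])-B_{2d}(0)}{(2d)!}.$$

Now $s=U_\infty-U_1$ is a bounded spline of degree at most $2d-1$ with knots and zeros at the integers. Integration by parts shows that $\int_{-r}^r(s^{(d)})^2$ is bounded in $r$. So $s\in\mathcal H$ and $s^{(d)}\in S\cap S^\perp$ for the integer knots. Hence $s=0$, and the limit is $B_d(w)/d!$. ∎

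**Proof of Theorem 5:** Use $S$, $P$ and $\mathcal H$ with $d=2$. The spacings are bounded above and below, so the histospline is a bounded linear function of the cell frequencies, from $\ell_2$ to $H^1$. Hence $g=E\hat f_H$ solves the same minimization problem with the true cell probabilities.

The function $U(t)=\int_{\xi_0}^t(f-g)$ vanishes at the knots and has $U''=f'-g'\in L_2$. So $U\in\mathcal H$ and $f'-g'\in S^\perp$. Adding $u'$ to $g$, for $u\in\mathcal H$, preserves the constraints. Minimality then gives $\int g'u''=0$, so $g'\in S$. Therefore $g'=Pf'$.

By Theorem 3(a), $|U''|\le Ch_i^2\|f'''\|_\infty$ on $I_i$. Since $U'=f-g$ has a zero in $I_i$, one integration finishes the proof. ∎

**Proof of Theorem 6:** Let $I_{ij}$ be the smallest interval containing $I_i$ and $I_j$. Lemma 2.1 of Passenbrunner and Shadrin (2014) states that, for arbitrary knots on a compact interval,

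$$|K(x,y)|\le C\gamma^{|i-j|}/|I_{ij}|,\qquad x\in I_i,\ y\in I_j,$$

where $C$ and $\gamma\in(0,1)$ depend only on $d$. The bound extends to the line by truncation, since $P_rp\to Pp$ in $L_2$ and hence uniformly on each cell. Markov's inequality gives the same bound for $K_k$, with an extra factor $Ch_i^{-k}$.

If $|g^{(d)}|\le1$, subtract from $g$ its Taylor polynomial of degree $d-1$ at $x$. This shows that

$$W_k(x)\le\int|K_k(x,y)||y-x|^ddy\le Ch_i^{-k}\sum_j\gamma^{|i-j|}|I_{ij}|^d.$$

Under (5.1), $|I_{ij}|\le A(1+|i-j|)^{a+1}h_i$, and the first assertion follows.

If (5.1) fails at $i$ with $a=2$, then $h_i<h_j/\{A(1+|i-j|)^2\}$ for some $j$. The total length of such cells is at most

$$\frac1A\sum_jh_j\sum_i(1+|i-j|)^{-2}\le\frac{3|J|}A.\qquad∎$$
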